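# Distance Evaluations for Deterministic $k$-Center Clustering with Outliers on Massive Data: Thresholds at Ratios 3 and 4

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed algorithm of Malkomes et al. for $k$-center with $z$ outliers is fast even on one machine, where it obtains a 13-approximation from $O(k+z)$ distance evaluations per point. We ask how far a deterministic algorithm can improve on this in general metrics, with centers chosen from the input and $k\ge2$. When the number of points is large compared with $k$ and $z$, we prove that a ratio below 3 requires $\Omega(k+z)$ evaluations per point and a ratio below 4 requires $\Omega(k+\sqrt z)$. For every fixed $k$, the cost per point in this regime is $\Theta(z)$ for ratios in $[2,3)$, $\Theta(\sqrt z)$ for ratios in $[3,4)$, and independent of $z$ from ratio 4 onward. For ratios of at least 3, our bounds are also tight in $k$, up to a factor of $\log k$. The lower bounds hold for any number of machines and rounds. The matching upper bounds count only distance evaluations, and their remaining computation can be exponential in $k$ and $z$.

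## 1 Introduction

Clustering algorithms see their input through distances, and on massive data they can afford to evaluate only a few distances per point. For the $k$-center problem the necessary number is known. The greedy algorithm of Gonzalez [7] finds a 2-approximation on $n$ points with $nk$ evaluations, and $\Omega(nk)$ are needed for any bounded ratio [1]. Accepting a worse solution therefore saves at most a constant factor.

For noisy data one uses $k$-center with outliers, in which $z$ points may be left uncovered. Charikar et al. [4] gave a 3-approximation, later improved to 2 [3, 9]. These algorithms read the whole distance matrix. Malkomes et al. [13] gave a two-round MapReduce 13-approximation and observed that it is much faster than the algorithm of [4] even when run sequentially. Its first round makes $O(n(k+z))$ evaluations. Guha et al. [8] reduced its communication, but their local time is still proportional to $k+z$ per point. McCutchen and Khuller [14] obtained ratio $4+\epsilon$ in a stream, and Ceccarello et al. [2] obtained $3+\epsilon$ in MapReduce for doubling metrics. Ding et al. [6] gave fast randomized algorithms that discard extra points.

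The closest lower bound is due to Narayanan [15], who builds on Chang's adversary for 1-median [5]. For $k=1$ and a constant *fraction* of outliers, he shows that a deterministic $2h$-approximation takes $\Theta(n^{1+1/h})$ evaluations, for each integer $h\ge1$. The cost there changes only at even ratios. His result does not cover $z\ll n$, the setting for which the algorithm of [13] was designed.

In that setting, must the work per point grow with $z$? If so, for which ratios?

**Contributions.** We call a distance evaluation a *query*. Throughout, $k\ge2$, $z\ge1$, the metric is arbitrary, centers are input points, and hidden constants are absolute. Our main result is a lower bound.

**Theorem 1.1.** *Let $n\ge100(kz+z^{3/2})$. In the worst case, every deterministic $\rho$-approximation for $k$-center with $z$ outliers makes*

- *$\Omega(n(k+z))$ queries if $\rho<3$;*
- *$\Omega(n(k+\sqrt z))$ queries if $\rho<4$.*

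*It also makes $\Omega(n^2)$ queries if $\rho<2$, and $\Omega(nk)$ queries for every finite $\rho$.*

The last two bounds use standard arguments and are included for completeness. To our knowledge the first two are new. The first says that no deterministic algorithm can both beat the ratio of [4] and make asymptotically fewer queries than [13]. The square root in the second is also the right dependence on $z$.

**Theorem 1.2.** *There is a constant $C$ such that, for $n\ge(k+z)^{Ck}$, a deterministic algorithm achieves ratio 3 with*
$$O\big(n\cdot\min\{(k+\sqrt z)\log k,\ \ k^2+\sqrt z\}\big)$$
*queries. For $n\ge k^2z^2$, a deterministic algorithm achieves ratio 4 with $O(nk)$ queries.*

**Theorem 1.3.** *For $n\ge k^2z^2$ and $0<\epsilon\le1$, a deterministic algorithm achieves ratio $2+\epsilon$ with $O(n(k^5+z)/\epsilon)$ queries. Another achieves ratio 2 with $O(nkz)$ queries.*

The bounds for ratios 2 and 4 adapt ideas from [10] and [14]. Those for 3 and $2+\epsilon$ need a new way of choosing queries. All four algorithms use at most $k$ centers and $z$ outliers. We do not claim that they run in polynomial time.

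Table 1: Queries per point for deterministic algorithms, when $n\ge(k+z)^{Ck}$.

| ratio | lower bound | upper bound |
|---|---|---|
| $\rho<2$ | $\Omega(n)$ | $O(n)$ |
| $\rho=2$ | $\Omega(k+z)$ | $O(kz)$ |
| $2<\rho<3$ | $\Omega(k+z)$ | $O(\min\{kz,\ (k^5+z)/(\rho-2)\})$ |
| $3\le\rho<4$ | $\Omega(k+\sqrt z)$ | $O(\min\{(k+\sqrt z)\log k,\ k^2+\sqrt z\})$ |
| $\rho\ge4$ | $\Omega(k)$ | $O(k)$ |

As a by-product, the covering guarantee of the first round of [13] can be met with $O(k)$ queries per point and summaries of the same order of size (Proposition 4.3).

## 2 Preliminaries

**Query model.** The input is a set $U$ of $n$ points, and a query returns the distance $d(u,v)$ of one pair. Querying the *row* of $u$ means querying all its distances. A distributed algorithm is charged for the queries of all its machines. Since one machine can simulate it, our lower bounds apply to it.

**$k$-center with outliers.** Write $d_S(u)=\min_{v\in S}d(u,v)$, with $d_\emptyset(u)=\infty$. The cost of $S\subseteq U$ is the $(z+1)$st largest value of $d_S$, and OPT is the least cost with $|S|\le k$. We fix an optimal solution. It has at most $z$ *outliers* and partitions the other points, the *inliers*, into $k$ *clusters*. Each cluster lies within OPT of its center and so has diameter at most 2OPT. Our algorithms are not given OPT.

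**The greedy algorithm.** GREEDY$(Y,j)$ starts from any point of $Y$ and repeatedly adds the point farthest from those already chosen, until it has $j$ centers or exhausts $Y$ [7]. It makes at most $j|Y|$ queries. The *radius* of a run is the largest distance from a point of $Y$ to the centers, and is 0 if $Y$ is exhausted. The centers are pairwise at least this far apart.

**Certified value.** The *certified cost* of $S$ is its cost when every unqueried distance between distinct points is treated as $\infty$. Let VAL be the least certified cost over $|S|\le k$. It is at least OPT and never increases. Each of our algorithms ends by returning a set that attains VAL, so we describe only its queries.

**Lemma 2.1.** *Let $r\ge\mathrm{OPT}$ and $S\subseteq W\subseteq U$, where $S$ consists of inliers from distinct clusters. Suppose all pairs in $W$ have been queried, and every point outside $W$ has a queried distance of at most $2r$ to $S$. Then $\mathrm{VAL}\le2r$.*

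*Proof.* Add to $S$ one point of $W$ from each cluster that meets $W$ but not $S$. The result has at most $k$ points, and every inlier has a queried distance of at most $2r$ to it. $\square$

## 3 Lower Bounds

In this section we prove Theorem 1.1. An adversary answers the queries and then exhibits a consistent metric on which the output is poor. At every moment its answers extend to some metric, so the algorithm's worst-case query bound applies. We assume that no pair is queried twice. The *degree* of a point is the number of queries involving it. Treating points differently once their degree is high is a device also used in [1, 5].

**Lemma 3.1.** *Every finite ratio requires more than $(k-1)n/4$ queries.*

*Proof.* Let $\Lambda$ exceed the ratio. The adversary colors points from $\{1,\dots,k-1\}$. When a query arrives, each uncolored endpoint that has been in $k-2$ earlier queries receives a color carried by none of its earlier partners. The answer is 1 if both endpoints now have the same color, and $\Lambda$ otherwise.

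After at most $(k-1)n/4$ queries, at least $n/2$ points are uncolored, and each has degree at most $k-2$. Since $(n/2-k)/(k-1)\ge z+1$, we can choose $z+1$ of them outside the output, no two of which were queried together. Give these color $k$, and color the others one at a time, again avoiding the colors of their partners. Put points of equal color at distance 1 and all other pairs at distance $\Lambda$. This metric agrees with the answers and has $\mathrm{OPT}\le1$, while the output costs $\Lambda$. $\square$

The remaining bounds reduce to a single center. Set aside $k-1$ groups of $z+1$ points. Distances within a group are 1, and each group is at distance 10 from everything else. The remaining set $P$ has $N\ge0.98n$ points, and its distances will lie in $[1,4]$. A solution of cost below 10 has one center in each group and exactly one center $c$ in $P$.

If the output has this form, we make the algorithm query all remaining distances from $c$ to $P$, which adds fewer than $N$ queries. Let $Q$ be the resulting number of queries inside $P$. From now on, degrees count only these queries. The *age* of a query is the larger of its endpoints' degrees just before it is asked. A point is *heavy* if its final degree is at least $N/2$, so there are at most $4Q/N$ heavy points.

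In each construction we find a point $o$ within distance 1 of all but $z$ points of $P$. This gives $\mathrm{OPT}\le1$, and it remains to show that more than $z$ points are far from $c$.

**Lemma 3.2.** *A ratio below 2 requires $Q\ge N^2/8$. A ratio below 3 requires $Q>Nz/6$.*

*Proof.* For the first claim, answer 2 if the age is at least $N-2-z$ and 1 otherwise. Give unqueried pairs distance 1. Each answer 2 is among the last $z+1$ possible queries of a heavy point. If $Q<N^2/8$, there are fewer than $(z+1)N/2$ such answers, so some point $o$ is in at most $z$ of them. The point $c$ is in at least $z+1$.

For the second claim, answer 3 if the age is at least $N/2$ and 2 otherwise. Suppose $Q\le Nz/6$. At most $2z/3$ points are heavy, and some point $o$ has degree at most $z/3$. Let $I$ consist of the points that are not heavy and were never queried with $o$. Then $o\in I$ and $|P\setminus I|\le z$.

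Set $d(o,x)=1$ for $x\in I\setminus\{o\}$, and give all other unqueried pairs distance 2. A violated triangle would have sides $1,1,3$. None exists, because any two points of $I\setminus\{o\}$ are at distance 2. At least $N-1-\lceil N/2\rceil>z$ points are at distance 3 from $c$. $\square$

To reach ratio 4 the adversary must do more. If $c$ is at distance 2 from the hidden center $o$, it covers the whole cluster of $o$ within distance 3, even if $c$ is an outlier. So the adversary allows each point only $D$ answers of 2. A small $D$ turns about $Q/D$ points into outliers. A large $D$ lets the heavy points rule out about $DQ/N$ candidates for $o$. The requirements $Q/D\lesssim z$ and $DQ/N\lesssim N$ meet at $Q\approx N\sqrt z$.

**Lemma 3.3.** *A ratio below 4 requires $Q>N\sqrt z/20$.*

*Proof.* Let $D=\lfloor N/(4\sqrt z)\rfloor$. Since $N\ge98z^{3/2}$, we have $D>z$, $D\ge N/(5\sqrt z)$ and $N-1-D\ge N/2$. A query of age $a$ receives the answer
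$$\begin{cases}2&\text{if }a<D,\\ 3&\text{if }D\le a<N-1-D,\\ 4&\text{if }a\ge N-1-D.\end{cases}$$
Suppose $Q\le N\sqrt z/20$. Call a point *light* if its final degree is less than $D$. At most $2Q/D\le z/2$ points are not light, and at most $\sqrt z/5$ are heavy.

Call a light point *blocked* if one of its queries with a heavy point was answered 2 or 4. Such a query is among the first $D$ or the last $D$ possible queries of the heavy point. Hence at most $2D\sqrt z/5\le N/10$ points are blocked, and at least $N/2$ points are light and unblocked. One of these, $o$, has degree at most $4Q/N\le z/2$. Let $I$ be the set of light points never queried with $o$. Then $o\in I$ and $|P\setminus I|\le z$.

Set $d(o,x)=1$ for $x\in I\setminus\{o\}$. Give every other unqueried pair distance 2 if both points are light, and 3 otherwise. A triangle with no side of length 1 has all sides in $[2,4]$ and is valid. Any other triangle has the form $\{o,x,y\}$ with $x\in I\setminus\{o\}$, and it is valid if $|d(y,o)-d(y,x)|\le1$. There are three cases.

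- If $y$ is light, then $d(y,x)=2$ and $d(y,o)\in\{1,2\}$.
- If $y$ is neither light nor heavy, then both distances are in $\{2,3\}$.
- If $y$ is heavy, then $d(y,o)=3$ because $o$ is unblocked, and $d(y,x)\in\{2,3,4\}$.

Thus $d$ is a metric with $\mathrm{OPT}\le1$. The last $D>z$ queries of $c$ were answered 4, so the output costs at least 4. $\square$

**Proof of** [Theorem 1.1] Let $Q_0$ be the algorithm's worst-case number of queries. Lemma 3.1 gives $Q_0>(k-1)n/4$. Hence $Q\le Q_0+N\le5Q_0$, and Lemmas 3.2 and 3.3 give the remaining terms. $\square$

## 4 Ratios 3 and 4

In this section we prove Theorem 1.2. The proofs of the intermediate lemmas are in the supplementary material.

Suppose every point lies within 2OPT of a set $R$. Then every optimal center does, so $R$ contains a 3-approximation, and the rows of $R$ certify it. The outliers can force such a set to have $z$ points. We will instead find a much smaller $R$ that covers everything except a leftover set $L$ of $O(z)$ points.

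Algorithm 1 handles the optimal centers that lie in $L$, without querying all rows of $L$. As in [14], it trusts a point with $z+1$ close neighbors, because one of them is an inlier.

---
**Algorithm 1** Choosing the centers

FINISH$(R,L)$

1. Query the rows of $R$. Set $T=\emptyset$ and $b=(k+1)z+1$. Repeat steps 2–5 $k$ times.
2. For each $S\subseteq R$ with $|S|\le k$, let $F_S$ be the $b$ points of $U$ farthest from $S\cup T$.
3. Let $F=L\cup\bigcup_SF_S$, and query all pairs in $F$.
4. Let $\theta=\mathrm{VAL}$ and $F'=\{u\in F:d_T(u)\ge\theta\}$. Stop if $|F'|\le z$.
5. Find a smallest ball with center in $F$ that contains $z+1$ points of $F'$. Add its center to $T$ and query that row.

---

**Lemma 4.1.** FINISH *makes at most $n(|R|+k)+k\big(|L|+b(|R|+1)^k\big)^2$ queries and ends with $\mathrm{VAL}\le4\mathrm{OPT}$. If every point outside $L$ is within $2\mathrm{OPT}$ of $R$, it ends with $\mathrm{VAL}\le3\mathrm{OPT}$.*

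A first way to build $R$ is to partition the data, as in [13]. A poor run of GREEDY with $2k$ centers must select at least $k$ outliers, so we remove its centers and try again. Partitioning makes each new attempt cheap. We always work on the worst part, in the spirit of the outlier allocation of [8].

---
**Algorithm 2** Covering by repeated greedy runs

PEEL$(Y,g)$

1. Split $Y$ into $g$ nearly equal parts and run GREEDY with $2k$ centers on each. The *score* of a part is the least radius of its runs so far. Set $L=\emptyset$.
2. Repeat $\lfloor z/k\rfloor$ times: take a part of largest score, move the centers of its latest run to $L$, and run GREEDY with $2k$ centers on what remains of it.
3. Let $R$ consist of the centers of the best run on each part. Return $(R,L)$.

---

**Lemma 4.2.** *For $Y\subseteq U$ and $1\le g\le|Y|$,* PEEL *makes $O(|Y|(k+z/g))$ queries and returns sets with $|R|\le2kg$ and $|L|\le2z$. Every point of $Y\setminus L$ has a queried distance of at most $2\mathrm{OPT}$ to $R$.*

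Take $g=\lceil z/k\rceil$ and return $R\cup L$, or return all of $Y$ if $|Y|<g$. This gives the following proposition.

**Proposition 4.3.** *With $O(k|Y|)$ queries, a machine holding $Y\subseteq U$ can deterministically select at most $2k+4z$ points and assign every point of $Y$ to one within distance $2\mathrm{OPT}$.*

This is the covering guarantee of Lemma 4.2 in [13], which is obtained there with $(k+z)|Y|$ queries.

With $g=\lceil\sqrt{z/k}\rceil$, PEEL followed by FINISH gives ratio 3 with $O(k+\sqrt{kz})$ queries per point for large $n$. This already matches Theorem 1.1 for fixed $k$. To separate $k$ from $\sqrt z$, a point must find many close neighbors without paying $k$ queries for each.

We keep a weighted family of candidate clusters and query the point that lies in the most weight, as in the halving algorithm [12]. A small answer supplies a neighbor, and a large answer eliminates many candidates. The next lemma does this without knowing which answers are small.

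**Lemma 4.4.** *Let $|W|\le w$, $s\ge2M$, $q\ge2$ and $0<\delta<1$. Let $\mathcal F$ be a positively weighted family of subsets of $W$, each of size at least $s$. For any point $x$, a deterministic procedure* PROBE *makes at most $(M+2qw/s)\lceil\log_q(1/\delta)\rceil$ queries and returns $\tau(x)\in[0,\infty]$ such that:*

*(a) if $\tau(x)<\infty$, it also returns a list of $M$ points of $W$ within distance $\tau(x)$ of $x$;*

*(b) the sets of $\mathcal F$ whose points are all at distance less than $\tau(x)$ from $x$ carry at most a $\delta$ fraction of the weight.*

Algorithm 3 builds a pool $p_1,p_2,\dots$ from the points on which PROBE does worst. Call a subset $A$ of the pool *tight* if $d(p_j,p_i)<\tau(p_i)$ whenever $p_j,p_i\in A$ and $j<i$. Let $\mathcal F_i$ be the family of tight subsets of $\{p_1,\dots,p_i\}$ with at least $s$ points, where $A$ has weight $\lambda^{|A|}$.

---
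**Algorithm 3** Covering a quarter of the points

SIEVE$(Y,M,q)$

1. Set $s=\max\{2M,\lceil z/k\rceil\}$, $w=16ks$, $\lambda=44k$ and $\delta=1/(16k\lambda)$. Split $Y$ into nearly equal blocks $Y_1,\dots,Y_w$.
2. For $i=1,\dots,w$: run PROBE with $\mathcal F_{i-1}$ on every $x\in Y_i$. Let $p_i\in Y_i$ maximize $\tau$, and query its distances to $p_1,\dots,p_{i-1}$.
3. Let $G$ be the $\lceil|Y|/2\rceil$ points with the smallest $\tau$.
4. Repeat $\lceil w/M\rceil$ times: select the pool point that hits the most lists of points of $G$ not yet hit.
5. Return the selected points and the set $Y'$ of points of $G$ whose lists were hit.

---

By property (b), each new pool point extends little of the weight of the tight sets. Counting in the spirit of Kleitman and Winston [11] then shows that no tight set is large. This limits how often PROBE can fail on any one cluster.

**Lemma 4.5.** *If $|Y|\ge w$, then* SIEVE *selects $O(k+z/M)$ points, $|Y'|\ge|Y|/4$, and every point of $Y'$ is within $2\mathrm{OPT}$ of a selected point. Apart from at most $w^2$ queries inside the pool, it makes $O(|Y|(M+k)\log k)$ queries if $q=2$, and $O(|Y|(M+k^2))$ if $q=k$.*

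**Proof of** [Theorem 1.2] For ratio 4, run FINISH$(\emptyset,\emptyset)$. It makes $nk+O(k^3z^2)=O(nk)$ queries.

For ratio 3, fix $q\in\{2,k\}$ and start with $Y=U$ and $R=\emptyset$. While $|Y|>n/\sqrt z$, perform phases $j=0,1,\dots$ as follows. Run SIEVE on $Y$ with $M_j=\lceil(6/5)^j\sqrt z\rceil$, add the selected points to $R$, and remove $Y'$ from $Y$.

Phase $j$ starts with $|Y|\le(3/4)^jn$, so $(4/3)^j<\sqrt z$. There are therefore $O(\log 2z)$ phases, and in each $M_j\le2z$ and $w=O(kz)\le|Y|$. Since $(3/4)(6/5)<1$, the calls to PROBE cost $O(n(k+\sqrt z)\log k)$ in total for $q=2$, and $O(n(k^2+\sqrt z))$ for $q=k$.

If $Y$ is still nonempty, run PEEL$(Y,1)$, add its at most $2k$ centers to $R$, and keep its set $L$. Otherwise let $L=\emptyset$. This costs $O(n(k+z)/\sqrt z)=O(n(k+\sqrt z))$ queries. Every point outside $L$ is now within 2OPT of $R$, and
$$|R|=O\Big(k+\sum_j(k+z/M_j)\Big)=O(k\log 2z+\sqrt z)=O(k\log k+\sqrt z).$$
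The last step holds because $\log2z=O(\log k)$ if $z\le k^4$, and $k\log 2z=O(\sqrt z)$ otherwise.

Finally, FINISH$(R,L)$ gives ratio 3 with $n(|R|+k)+(k+z)^{O(k)}$ queries. For a large enough $C$, the second term and the queries inside the pools total $O(n)$. $\square$

## 5 Ratios Close to 2

In this section we prove Theorem 1.3. Among $z+1$ disjoint sets of centers, one contains no outlier; Jiang et al. [10] use this fact with repeated runs of GREEDY. Comparing a point with every center costs $k$ queries per set. We reduce this to one query per set, plus an overhead independent of $z$.

Algorithm 4 takes a guess $r$ of OPT and grows $M=2z+1$ disjoint sets $C_1,\dots,C_M$. Their union $W$ is ordered by insertion time. Because the algorithm skips comparisons, it may put two points of one cluster in the same set. It controls this risk by weighing the ways in which that could have happened.

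A *configuration* is a pair $(A,B)$ of disjoint subsets of $W$ such that every point of $B$

1. lies in the same set $C_t$ as some earlier point of $A$, and
2. is within $2r$ of every earlier point of $A$.

Its weight is $\mu^{|A|}(e/\mu)^{|B|}$, where $\mu=1/(8k(k+1))$. Let $Z$ be the total weight of the current configurations. Initially $Z=1$.

---
**Algorithm 4** Growing many solutions together

GROW$(r)$ processes each $x\in U$ in turn.

1. Declare all configurations *alive*. Visit the sets $C_t$ with $|C_t|\le k$ in order, applying steps 2–3 to each.
2. While some $c\in C_t$ belongs to $A$ in alive configurations of total weight more than $\mu^2Z/k$, query $d(x,c)$. If $d(x,c)\le2r$, go to the next set. Otherwise kill all configurations with $c\in A$.
3. If no such $c$ remains, insert $x$ into $C_t$, query its distances to $W$, and go to the next point.

---

A point receives at most $M$ answers of at most $2r$ in step 2. Each larger answer kills more than $\mu^2Z/k$ of the weight, so there are fewer than $k/\mu^2$ of these. Also $|W|\le(k+1)M$. This proves the following proposition.

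**Proposition 5.1.** *For every $r$,* GROW *makes $O(n(k^5+z)+k^2z^2)$ queries.*

**Lemma 5.2.** *If $r\ge\mathrm{OPT}$, then* GROW *ends with $\mathrm{VAL}\le2r$.*

*Proof.* Consider the insertion of $x$ into $C_t$. Every new configuration arises by adding $x$ to an old one. Those with $x\in A$ have total weight $\mu Z$. To add $x$ to $B$, the old configuration must be alive and have $A\cap C_t\ne\emptyset$. As step 2 found no further $c$, these old configurations weigh at most $|C_t|\mu^2Z/k\le\mu^2Z$. Their extensions therefore weigh at most $e\mu Z$. Each insertion multiplies $Z$ by at most $1+4\mu$, and at the end
$$Z\le\exp\big(4\mu(k+1)M\big)=\exp\big(M/(2k)\big).$$

Suppose a cluster has at least two points in each of $h$ different sets $C_t$. From each such set, put its earliest point of that cluster in $A$ and the next in $B$. This is a configuration of weight $e^h$, so $h\le M/(2k)$.

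Thus at most $M/2$ sets contain two points of one cluster, and at most $z<M/2$ contain an outlier. Some $C_t$ therefore consists of inliers from distinct clusters. It never had more than $k$ points, so every point outside $W$ found a neighbor in it within $2r$. Lemma 2.1 applies. $\square$

**Proof of** [Theorem 1.3] The ratio-4 algorithm gives a value $V\in[\mathrm{OPT},4\mathrm{OPT}]$. Run GROW with $r=(1+\epsilon/2)^jV/4$ for $0\le j\le\lceil\log_{1+\epsilon/2}4\rceil$. One of these $O(1/\epsilon)$ guesses lies in $[\mathrm{OPT},(1+\epsilon/2)\mathrm{OPT}]$. Proposition 5.1 and Lemma 5.2 give the first claim.

For ratio 2, run GREEDY with $k$ centers $z+1$ times, deleting the centers after each run. Query the rows of the set $W$ of all these centers. Some run selects only inliers $c_1,\dots,c_k$. If they lie in distinct clusters, they cover all inliers within 2OPT. Otherwise, let $c_{i+1}$ be the first to repeat a cluster. It was a farthest point, so every point outside $W$ is within 2OPT of $\{c_1,\dots,c_i\}$. Lemma 2.1 applies. $\square$

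The dependence on $z$ in Theorem 1.1 does require determinism. Following the sampling rule of [6], choose each of $k$ centers uniformly from the $10kz$ currently farthest points. Query its row and all pairs among those points. With probability at least $0.9$ every center is an inlier. The preceding argument then gives ratio 2, with $W$ consisting of $c_1,\dots,c_i$ and the candidates for $c_{i+1}$. This uses $nk+O(k^3z^2)$ queries.

## 6 Conclusion

Without outliers, all ratios from 2 upward cost the same number of queries up to constants. With outliers, for fixed $k\ge2$ and large $n$, the deterministic cost per point falls from $\Theta(z)$ to $\Theta(\sqrt z)$ at ratio 3, and to a constant at ratio 4.

We have not determined the dependence on $k$ at ratio 2, or below ratio 3 when $z<k^5$. At ratio 3 a factor of up to $\log k$ remains when $z<k^4$, and our upper bound needs $n$ to be exponential in $k$. It is also open whether the same query bounds can be met in polynomial time.

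# Supplementary Material

## Ratios 3 and 4

**Proof of** [Lemma 4.1] There are at most $(|R|+1)^k$ sets $S$, which gives the query bound. Let $\alpha=3$ if the covering hypothesis holds and $\alpha=4$ otherwise. Suppose the final VAL exceeds $\alpha\mathrm{OPT}$. Then $\theta>\alpha\mathrm{OPT}$ in every iteration.

Call a cluster *settled* if all its points are within $\alpha\mathrm{OPT}$ of $T$. We show that every iteration reaches step 5 and settles a new cluster. After $k$ iterations, $T$ then has certified cost at most $\alpha\mathrm{OPT}$, a contradiction.

Consider an iteration. By induction, at least $|T|$ clusters are settled. Define a set $S$ and the *open* clusters as follows.

- If $\alpha=4$, let $S=\emptyset$ and call every unsettled cluster open.
- If $\alpha=3$, call an unsettled cluster open if its center lies in $L$. For each other unsettled cluster, put in $S$ a point of $R$ within 2OPT of its center.

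In both cases every inlier outside the open clusters is within $\alpha\mathrm{OPT}$ of $S\cup T$, and there are at most $k-|S|-|T|$ open clusters.

We claim that $d_{S\cup T}(u)\ge\theta$ for all $u\in F_S$. Otherwise, every point outside $F_S$ is at distance less than $\theta$ from $S\cup T$. Add to $S\cup T$ one point of $F_S$ from each open cluster that meets $F_S$. The result has at most $k$ points, and every inlier has a queried distance less than $\theta$ to it. This contradicts $\theta=\mathrm{VAL}$.

Hence $F_S\subseteq F'$, so the algorithm does not stop. Moreover, $F_S$ has at least $kz+1$ inliers, all in open clusters, so some open cluster has $z+1$ points in $F_S$. If $\alpha=3$, its center lies in $F$ and is within OPT of these points. If $\alpha=4$, any one of them is within 2OPT of all of them.

The ball found in step 5 therefore has radius at most $(\alpha-2)\mathrm{OPT}$. It contains an inlier $x\in F'$, so its center covers the cluster of $x$ within $\alpha\mathrm{OPT}$. This cluster was unsettled, because $d_T(x)\ge\theta>\alpha\mathrm{OPT}$. $\square$

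**Proof of** [Lemma 4.2] There are $g+\lfloor z/k\rfloor$ runs, each making at most $2k\lceil|Y|/g\rceil$ queries. The bounds on $|R|$ and $|L|$ hold by construction. A point outside $L$ takes part in every run on its part, so it suffices to show that all final scores are at most 2OPT.

Suppose one is larger. Scores never increase, so every part chosen in step 2 had score above 2OPT, and its latest run had radius above 2OPT. Together with the last run on the offending part, this gives $\lfloor z/k\rfloor+1$ such runs with disjoint sets of centers. Each has $2k$ centers that are pairwise more than 2OPT apart. At most $k$ of these are inliers, so at least $k$ are outliers. This makes more than $z$ outliers in total, a contradiction. $\square$

**Proof of** [Lemma 4.4] If $\mathcal F$ is empty, return $\infty$. Otherwise proceed in stages, starting with $\mathcal G=\mathcal F$. Each stage counts its queries afresh.

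During a stage, let $v(A)$ be the largest distance queried so far from $x$ to a point of $A$, or $-1$ if there is none. Let $\theta$ be the least value for which the sets with $v(A)\le\theta$ carry at least a $1/q$ fraction of the weight of $\mathcal G$. Call these sets *low*. The value $\theta$ never decreases within a stage. The stage ends once $M$ queried points are within distance $\theta$ of $x$. Until then, query the new point that lies in the largest weight of low sets.

Before the stage ends, each low set has fewer than $M$ queried points and so has at least $s/2$ unqueried ones. By averaging, the chosen point lies in low sets that carry at least an $s/(2qw)$ fraction of the weight of $\mathcal G$.

Fix the moment just before some query, with current value $\theta'$. Fewer than $M$ earlier answers are at most $\theta'$. For each earlier answer $d(x,u)>\theta'$, consider the low sets that contained $u$ when it was queried. None of them has been low since. These collections are therefore disjoint, and there are at most $2qw/s$ such answers. So a stage makes at most $M+2qw/s$ queries.

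At the end of the stage, record $\theta$ and keep in $\mathcal G$ only the sets with $v(A)<\theta$. By the minimality of $\theta$, this divides the weight by at least $q$. Stop after $\lceil\log_q(1/\delta)\rceil$ stages, or earlier if $\mathcal G$ is empty. Let $\tau(x)$ be the least recorded value. The stage that attains it supplies the list in (a). A set whose points are all closer to $x$ than $\tau(x)$ survives every stage, which proves (b). $\square$

**Proof of** [Lemma 4.5] We have $w/s=16k$ and $1/\delta=704k^2$, so Lemma 4.4 gives the query bounds. Also $\lceil w/M\rceil=O(k+z/M)$.

Let $Z_i$ be the weight of $\mathcal F_i$, with $Z_0=0$. Consider a member of $\mathcal F_i$ that contains $p_i$. Either it has exactly $s$ points, or it extends a member of $\mathcal F_{i-1}$ whose points are all closer to $p_i$ than $\tau(p_i)$. Property (b) gives
$$Z_i\le(1+\lambda\delta)Z_{i-1}+\lambda^s\binom{i-1}{s-1}.$$
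Consequently,
$$Z_w\le(1+\lambda\delta)^w\,\lambda^s\binom ws\le e^s\lambda^s(16ek)^s\le\lambda^{3s}.$$
Every tight set therefore has at most $3s$ points.

Call $p_i$ *bad* if $\tau(p_i)>2\mathrm{OPT}$. The bad pool points of any one cluster form a tight set. Hence at most $3ks+z\le w/4$ pool points are bad. Each block has at most $2|Y|/w$ points, and $p_i$ maximizes $\tau$ in its block. So at least half of $Y$ has $\tau\le2\mathrm{OPT}$.

It follows that every point of $G$ has a list of $M$ pool points within 2OPT. The pool has $w$ points, so each selection in step 4 hits at least an $M/w$ fraction of the remaining lists. After $\lceil w/M\rceil$ selections, $|Y'|\ge(1-1/e)|G|\ge|Y|/4$. $\square$
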